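\documentclass[a4paper,11pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hh}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}

\title{On the Fluctuations of the Error in Subspace Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The span of $n$ independent samples estimates the subspace that supports their distribution, and its error can be bounded from above using the spectrum of the covariance. We ask whether this error obeys a law of large numbers. Suppose that the eigenvalues decay like $j^{-r}$. We show that the reconstruction error is asymptotic to its mean, for all distributions on the unit ball with the given covariance, if and only if $r<3/2$. For the metrics $d_{\alpha,p}$ of Rudi, Canas and Rosasco the criterion is $2\alpha p(r-1)<1$. We also determine the worst-case size of the fluctuations. With no spectral assumption, the largest standard deviation of the reconstruction error is asymptotic to $(\log n)/(4\sqrt n)$. As applications, we find the minimax rates for estimating the expected error, the realized error, and the error after $h$ further samples. The three rates are different.
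\end{abstract}

\section{Introduction}

The simplest way to learn a subspace from data is to take the span of the samples. This is (kernel) principal component analysis with no truncation. Its reconstruction error, the mean squared distance from a new point to the span, is also the trace error of a Nystr\"om approximation with independent landmarks, and the average posterior variance of a Gaussian process observed without noise.

\citet{RCR} introduced a family of metrics $d_{\alpha,p}$ that includes the reconstruction error, and bounded the error in these metrics using only the eigenvalues of the covariance. Their analysis supports using the full span, since truncation can only increase the error. In their experiment they also noticed that the error changes very little from one trial to the next. We ask whether this too follows from the spectrum. \emph{For which covariances must two independent samples of the same size give nearly the same error?}

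Work on the reconstruction error of PCA has concentrated on upper bounds for the error or the excess error \citep{ST,BBZ,RW,SSRR}, and these do not answer the question. The fluctuations are well understood when the distribution is carried by an orthonormal set. The reconstruction error is then the missing mass of \citet{Good}. It has variance $O(1/n)$, and under polynomial decay of any order it is asymptotic to its mean \citep{Karlin,MO,BBO}. The closest work beyond this case is that of \citet{Maurer} and \citet{CDH}, who study the mass of sample-dependent sets such as unions of balls and convex hulls. They show that leave-one-out estimates can follow such a mass even when it does not concentrate. In Maurer's example, concentration fails because one rare point covers the whole support. A span is more rigid, as each point adds at most one dimension. To our knowledge, its fluctuations have not been determined for general distributions.

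After fixing notation (Sec.~\ref{sec:def}), we give the exact condition for a law of large numbers, and the worst-case size of the fluctuations (Sec.~\ref{sec:main}). Both differ from the orthonormal case. The upper bounds rest on a supermartingale for the spectrum of the residual covariance. The lower bounds use distributions in which a random number of samples carry a very small generic component. We then determine how well the error can be estimated and forecast from data (Sec.~\ref{sec:apps}). An example and a discussion follow (Sec.~\ref{sec:example} and~\ref{sec:discussion}). Standard tools, and the proofs for Section~\ref{sec:apps}, are in the Appendices.

\section{Problem definition and notation}\label{sec:def}

Let $x_1,x_2,\dots$ be independent samples from a probability measure $\rho$ on the unit ball of a real, separable, infinite-dimensional Hilbert space $\hh$. Write $X_n=(x_1,\dots,x_n)$. The covariance $C=\E\,x\otimes x$ has trace at most one, eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and orthonormal eigenvectors $e_1,e_2,\dots$. The closed span $S_\rho$ of the support of $\rho$ is the closure of the range of $C$.

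We write $P_V$ for the orthogonal projection onto $V$, $\|\cdot\|_p$ for the Schatten norms, and $A^\dagger$ for the pseudo-inverse of a matrix. For a random variable $Z$, $\|Z\|_{L^2}=(\E Z^2)^{1/2}$ and $\sd(Z)=\|Z-\E Z\|_{L^2}$.

\subsection{The subspace estimate and its error}

The empirical estimate of $S_\rho$ is $\hat S_n=\spn\{x_1,\dots,x_n\}$, and we put $\Pi_n=I-P_{\hat S_n}$. Fix $0<\alpha\le1/2$ and $1\le p<\infty$, and let $\gamma=\alpha p$. The metric of \citet{RCR} is $d_{\alpha,p}(V,V')=\|(P_V-P_{V'})C^\alpha\|_p$. We work with its $p$-th power,
\[
R(V):=d_{\alpha,p}(S_\rho,V)^p=\|C^\alpha P_{V^\perp}\|_p^p=\sum_{j\ge1}\lambda_j(V)^\gamma,\qquad R_n:=R(\hat S_n),
\]
where $\lambda_1(V)^\alpha\ge\lambda_2(V)^\alpha\ge\cdots$ are the singular values of $C^\alpha P_{V^\perp}$. For $\alpha=1/2$ and $p=2$ we have $\gamma=1$, and $R_n$ is the \emph{reconstruction error}
\[
d_R(S_\rho,\hat S_n)=\int\|\Pi_nx\|^2\,d\rho(x)=\Tr\Sigma_n,\qquad\Sigma_n:=\Pi_nC\Pi_n .
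\]

\subsection{Classes of distributions}

Let $\cP(C)$ be the set of probability measures on the unit ball with covariance $C$. As in \citet{RCR}, $C$ has \emph{decay of order} $r>1$ if $qj^{-r}\le\sigma_j\le Qj^{-r}$ for all $j\ge1$ and some $q,Q>0$. In this case we always assume $\gamma>1/r$, which is the condition for $R_n$ to be finite. We call the decay \emph{exact} if $j^r\sigma_j$ converges. Throughout,
\[
N:=n^{1/r},\qquad \Psi_n(h):=\min\{h,N\}\left(\frac{\log(e+N/h)}{n}\right)^{\gamma}.
\]
The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote bounds valid for all large $n$, with constants that depend on $C,\alpha,p$ but not on $\rho\in\cP(C)$. The symbol $\sim$ means that the ratio tends to one.

Put $\sigma_0=1-\Tr C$ and $e_0=0$. A \emph{label} is a random integer $J\ge0$ with $\PP(J=j)=\sigma_j$. The law $\rho_C$ of $e_J$ belongs to $\cP(C)$, and we call it the \emph{coupon distribution}. Under $\rho_C$, $R_n$ is the sum of $\sigma_j^\gamma$ over the indices $j\ge1$ that are absent from the first $n$ labels. The absence events are negatively correlated, so decay of order $r$ gives
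\begin{equation}\label{eq:coupon}
\E R_n\asymp Nn^{-\gamma},\qquad \sd(R_n)\lesssim\sqrt N\,n^{-\gamma}\qquad\text{under }\rho_C .
\end{equation}

\section{Main results}\label{sec:main}

By \eqref{eq:coupon}, the coupon distribution obeys a law of large numbers for every $r$. Our first theorem says exactly when all distributions with the same covariance do.

\begin{theorem}[Law of large numbers]\label{thm:lln}
Let $C$ have decay of order $r$.
\begin{enumerate}
\item[(i)] Suppose that $2\alpha p(r-1)<1$. There is a constant $K$ such that, for all $\rho\in\cP(C)$, $n\ge2$ and $0<\delta<1$,
\[
\PP\left(\Big|\frac{R_n}{\E R_n}-1\Big|\le K\,n^{\gamma(r-1)-1/2}\,\log^{\gamma+1/2}\frac n\delta\right)\ge1-\delta .
\]
In particular, $R_n/\E R_n\to1$ almost surely.
\item[(ii)] Suppose that $2\alpha p(r-1)\ge1$. There are a distribution $\rho\in\cP(C)$, sample sizes $n_k\to\infty$, and positive numbers $s_k^-,s_k^+$ with $s_k^+/s_k^-\to\infty$, such that
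\[
\PP(R_{n_k}\le s_k^-)\to\tfrac12\qquad\text{and}\qquad\PP(R_{n_k}\ge s_k^+)\to\tfrac12 .
\]
\end{enumerate}
\end{theorem}

For the reconstruction error the threshold is $r=3/2$, and the law of large numbers fails at the threshold itself. In case (ii) a single distribution serves for all $k$, and no deterministic normalization makes $R_n$ converge to one in probability.

The next theorem gives the size of the fluctuations. It also shows that they cannot be removed by processing the sample. Let
\[
\mathcal M_n(C):=\inf_{\hat D}\ \sup_{\rho\in\cP(C)}\|\hat D(X_n)-\E R_n\|_{L^2}
\]
be the minimax error for estimating the expected error when $C$ is known.

\begin{theorem}[Worst-case fluctuations]\label{thm:sd}
Let $C$ have decay of order $r$. Then
\[
\sup_{\rho\in\cP(C)}\sd(R_n)\ \asymp\ \mathcal M_n(C)\ \asymp\ \Psi_n(\sqrt n)\ \asymp\
\begin{cases}n^{1/2-\gamma}\log^\gamma n&\text{if }r<2,\\ n^{1/r-\gamma}&\text{if }r\ge2.\end{cases}
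\]
If $r<2$ and the decay is exact, then
\[
\sup_{\rho\in\cP(C)}\sd(R_n)\ \sim\ \mathcal M_n(C)\ \sim\ \frac{\sqrt n}{2}\left(\frac{2-r}{2r}\cdot\frac{\log n}{n}\right)^{\gamma}.
\]
\end{theorem}

\begin{corollary}[No spectral assumption]\label{cor:free}
Taking the supremum over all probability measures on the unit ball,
\[
\sup_\rho\ \sd\big(d_R(S_\rho,\hat S_n)\big)\ \sim\ \frac{\log n}{4\sqrt n}.
\]
\end{corollary}

Thus the $O(1/n)$ variance bound for the missing mass does not extend to spans. The sharp bound is $(1+o(1))\log^2n/(16n)$.

\begin{remark}
\citet[Remark 3.4]{RCR} give $R_n=O((\log n/n)^{\gamma-1/r})$ with high probability. Lemma~\ref{lem:split} below gives $\|R_n\|_{L^2}\lesssim n^{1/r-\gamma}$, which is sharp by \eqref{eq:coupon}. For $r\ge2$, therefore, the fluctuations can be as large as the worst-case error itself.
\end{remark}

\subsection{Proofs}\label{sec:proofs}

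The function $\Psi_n$ has a simple meaning. We will show that at most about $Ne^{-s}$ of the numbers $\lambda_j(\hat S_n)$ exceed $s/n$. Adding $h$ arbitrary vectors to the sample then lowers the error by at most about $\Psi_n(h)$. The worst distributions behave as if an adversary were allowed to add a binomial number of vectors, with standard deviation $\sqrt n/2$.

\paragraph{Upper bounds.}
For a positive trace-class operator $A$, let $\mathsf e_m(A)$ be the $m$-th elementary symmetric function of its eigenvalues. It equals the sum of the $m\times m$ principal minors of $A$ in any orthonormal basis, and it is at most $(\Tr A)^m/m!$.

\begin{lemma}\label{lem:super}
Let $\rho$ be any probability measure on the unit ball, and let $f_i(z)=ze^{iz}$ for integers $i\ge0$ and real $z\ge0$. For each $m\ge1$, the sequence $\mathsf e_m(f_i(\Sigma_i))$ is a supermartingale. In particular,
\[
\E\,\mathsf e_m(f_n(\Sigma_n))\le(\Tr C)^m/m! .
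\]
\end{lemma}

\begin{proof}
Condition on $X_i$. Let $y=\Pi_ix_{i+1}$ and $w=y/\|y\|$, with $w=0$ if $y=0$. Then $\Sigma_{i+1}=P\Sigma_iP$ with $P=I-w\otimes w$. Since $\|y\|\le1$,
\begin{equation}\label{eq:step}
\E[w\otimes w\mid X_i]\succeq\E[y\otimes y\mid X_i]=\Sigma_i .
\end{equation}
Write $f=f_{i+1}$ and $F=f(\Sigma_i)$. The function $f$ is increasing and convex, so $f(\scal v{\Sigma_iv})\le\scal v{Fv}$ for unit vectors $v$. By the max-min principle on the range of $P$, each eigenvalue of $f(\Sigma_{i+1})$ is at most the corresponding eigenvalue of $PFP$. The nonzero eigenvalues of $PFP$ are those of $F^{1/2}PF^{1/2}$. Take principal minors in an eigenbasis $(v_j)$ of $\Sigma_i$, with eigenvalues $(z_j)$. This gives
\[
\mathsf e_m(f(\Sigma_{i+1}))\le\mathsf e_m(F^{1/2}PF^{1/2})=\sum_{|\mathcal I|=m}\Big(1-\sum_{j\in\mathcal I}\scal w{v_j}^2\Big)\prod_{j\in\mathcal I}f(z_j).
\]
By \eqref{eq:step}, the conditional mean of the bracket is at most $1-\sum_{j\in\mathcal I}z_j\le\prod_{j\in\mathcal I}e^{-z_j}$. Finally, $f(z)e^{-z}=f_i(z)$ and $f_0(\Sigma_0)=C$.
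\end{proof}

We now replace the trace by the effective dimension $\mathcal N_n=\sum_{j\ge1}n\sigma_j/(1+n\sigma_j)$, rescaling the data by a regularized covariance as in \citet{RCR}. Always $\mathcal N_n\le n$, and $\mathcal N_n\lesssim N$ under decay of order $r$.

\begin{lemma}\label{lem:count}
For $s\ge1$, let $M(s)=\#\{j:\lambda_j(\hat S_n)>s/n\}$ and $\mu(s)=\mathcal N_n(s+1)e^{1-s}$. Then $\E\binom{M(s)}m\le\mu(s)^m/m!$ for all $m\ge1$. In particular, $\|M(s)\|_{L^2}\le\mu(s)+\sqrt{\mu(s)}$.
\end{lemma}

\begin{proof}
There is a subspace of $\hat S_n^\perp$, of dimension $M(s)$, whose unit vectors $v$ satisfy $\scal v{C^{2\alpha}v}\ge(s/n)^{2\alpha}$. Since $2\alpha\le1$, Jensen's inequality gives $z:=n\scal v{Cv}\ge s$.

Let $\Lambda=(I+nC/s^2)^{-1/2}$. The vectors $\Lambda x_i$ lie in the unit ball, and their covariance $C'=\Lambda C\Lambda$ satisfies $n\Tr C'\le s^2\mathcal N_n$. The vector $v'=\Lambda^{-1}v$ is orthogonal to $\Lambda x_1,\dots,\Lambda x_n$, and
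\[
\frac{n\scal{v'}{C'v'}}{\|v'\|^2}=\frac z{1+z/s^2}\ge s':=\frac{s^2}{s+1}\ge s-1 .
\]
So the residual covariance of the rescaled sample has at least $M(s)$ eigenvalues of size at least $s'/n$. Lemma~\ref{lem:super}, applied to that sample, gives
\[
m!\,\E\binom{M(s)}m\le\Big(\frac{n\Tr C'}{s'e^{s'}}\Big)^m\le\mu(s)^m .\qedhere
\]
\end{proof}

For a level $L\ge1$, split the error as
\[
R_n=A_n+B_n,\qquad A_n:=\sum_j\min\{\lambda_j(\hat S_n),L/n\}^\gamma,\qquad B_n:=n^{-\gamma}\int_L^\infty\gamma s^{\gamma-1}M(s)\,ds .
\]

\begin{lemma}\label{lem:split}
Assume that $\|C^\alpha\|_p<\infty$.
\begin{enumerate}
\item[(a)] When one sample varies and the others are fixed, $A_n$ stays in an interval of length $(L/n)^\gamma$.
\item[(b)] $\PP(B_n\ne0)\le\mu(L)$, and $\|B_n\|_{L^2}\le K_\gamma L^{\gamma-1}n^{-\gamma}\big(\mu(L)+\sqrt{\mu(L)}\big)$, where $K_\gamma$ depends only on $\gamma$.
\item[(c)] $0\le R_n-R_{n+h}\le h(L/n)^\gamma+B_n$ for every integer $h\ge0$.
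\end{enumerate}
If $C$ has decay of order $r$, then $\|R_n\|_{L^2}\lesssim Nn^{-\gamma}$. Moreover, for real $1\le h\le N$, the choice $\ell=\log(e+N/h)$, $L=\ell+\log\ell$ gives
\begin{equation}\label{eq:level}
h(L/n)^\gamma=\Big(1+\frac{\log\ell}\ell\Big)^\gamma\Psi_n(h),\qquad\|B_n\|_{L^2}\lesssim\Psi_n(h)/\ell .
\end{equation}
\end{lemma}

\begin{proof}
For (a), apply Lemma~\ref{lem:interlace} to the span of the other $n-1$ samples, with $f(z)=\min\{z,L/n\}^\gamma$. The same lemma with $f(z)=z^\gamma$ gives (c). For (b), $B_n\ne0$ implies $M(L)\ge1$. The norm bound follows from Minkowski's inequality and Lemma~\ref{lem:count}, because for $z\ge0$
\[
\mu(L+z)\le\mu(L)(1+z)e^{-z},\qquad(L+z)^{\gamma-1}\le L^{\gamma-1}(1+z)^\gamma .
\]
Now assume decay of order $r$. With $L=1$ we have $A_n\le\sum_{j\ge1}\min\{\sigma_j,1/n\}^\gamma\lesssim Nn^{-\gamma}$ and $\mu(1)\lesssim N$, which bounds $\|R_n\|_{L^2}$. With $L=\ell+\log\ell$ we have $\mu(L)\lesssim h$, which gives \eqref{eq:level}.
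\end{proof}

Part (a) and Theorem~\ref{thm:bd} give, for every $L\ge1$,
\begin{equation}\label{eq:sdupper}
\sd(R_n)\le\tfrac12\sqrt n\,(L/n)^\gamma+\|B_n\|_{L^2}.
\end{equation}

\paragraph{Lower bounds.}
We perturb the coupon distribution. Fix an integer $c\ge1$, a number $t\in[1/4,3/4]$, and amplitudes $\theta_j\in[0,\sqrt{\sigma_j}]$ for $j>c$. Put $\kappa=\sigma_0+\dots+\sigma_c$. Draw independently a label $J$, a Bernoulli \emph{mark} with mean $t$, and variables $\omega_j$ uniform on $[-1,1]$. Set
\[
\zeta=\sum_{j>c}\theta_j\omega_je_j,\qquad
x=\begin{cases}\sqrt{1-\|\zeta\|^2}\,e_J+\zeta&\text{if $J\le c$ and the mark is $1$},\\ e_J&\text{otherwise.}\end{cases}
\]
A sample of the first kind is called a \emph{wildcard}, and has probability $t\kappa$. Let $\tilde\rho_t$ be the law of $x$, and let $\vartheta=\E\|\zeta\|^2=\sum_{j>c}\theta_j^2/3$.

By the symmetry of the $\omega_j$, the covariance of $\tilde\rho_t$ is diagonal. Its entries are $\sigma_j(1-t\vartheta)$ for $1\le j\le c$, and $\sigma_j+t\kappa\theta_j^2/3$ for $j>c$. Remove mass $t\kappa\theta_j^2/3$ from each atom $e_j$ with $j>c$, and add mass $t\vartheta\sigma_j$ to each atom $e_j$ with $0\le j\le c$. The result is a probability measure $\rho_t\in\cP(C)$. It is within $\vartheta$ of $\tilde\rho_t$ in total variation, and it gives each $e_j$ mass at least $\sigma_j/4$. Under either law, $R_n$ is computed with the operator $C$.

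The amplitudes will take two values, on two blocks of indices. Let $a\le N$ depend on $n$, and let $U$ be the number of indices in $[1,a]$ that are absent from the $n$ labels. We will always have $u:=\E U\to\infty$. Let $b$ be the least integer for which the number $U'$ of absent indices in $(a,b]$ has mean at least $(\kappa n-u)/2$. For large $n$, Lemma~\ref{lem:occ}(a) gives
\begin{equation}\label{eq:blocks}
b\ge\kappa n/4,\qquad U=u+O_\PP(\sqrt u),\qquad U'=(\kappa n-u)/2+O_\PP(\sqrt N).
\end{equation}
We call the indices in $[1,a]$ \emph{heavy}, and those in $(a,b]$ \emph{light}. The heavy amplitudes will be much smaller than the light ones. As a result, the first $U'$ wildcards are spent on the absent light directions, which contribute little to the error. Each further wildcard removes a heavy direction.

For a given set of $H$ wildcards, let $\Omega$ be the $H\times U$ matrix of their variables $\omega_j$ at the absent heavy indices. Let $\Omega'$ be the corresponding $H\times U'$ matrix for the absent light indices. These matrices, and their concatenation, have full rank almost surely.

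\begin{lemma}\label{lem:slope}
Let $\theta_j=\theta^2$ for $c<j\le a$, $\theta_j=\theta$ for $a<j\le b$, and $\theta_j=0$ for $j>b$. Let $D_\theta(t)$ be the mean of $R_n$ under $\tilde\rho_t$. Let $H$ be the number of wildcards in $X_{n-1}$, let $G$ be the event that $e_1,\dots,e_c$ all occur in $X_{n-1}$, and let
\[
\cE=G\cap\{J_n\le c\}\cap\{U'\le H<U'+U\}.
\]
Then, for fixed $n$ and $t$,
\[
\liminf_{\theta\to0}\big(-D_\theta'(t)\big)\ge n\sigma_a^\gamma\,\PP(\cE)-n\|C^\alpha\|_p^p\,\PP(G^c).
\]
\end{lemma}

\begin{proof}
Let $V^0$ and $V^1$ be the spans obtained by setting the last mark to $0$ and to $1$. The function $D_\theta$ is a polynomial. Differentiating the product law of the marks gives
\[
-D_\theta'(t)=n\,\E[R(V^0)-R(V^1)].
\]
The integrand is bounded in absolute value by $\|C^\alpha\|_p^p$. It is nonnegative on $G$. Indeed, $V^1=V^0$ if $J_n>c$, and otherwise $V^0=\hat S_{n-1}$ and $V^1=V^0+\mathbb R\zeta_n$.

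Suppose that $\cE$ holds, and let $E^i=(V^i)^\perp\cap\spn\{e_1,\dots,e_b\}$. The space $E^0$ consists of the vectors supported on absent indices up to $b$ that are orthogonal to the $H$ wildcard vectors $\zeta_i$. Almost surely it has dimension $U+U'-H\ge1$, and $E^1$ is a hyperplane of $E^0$. The indices beyond $b$ contribute equally to both errors. Comparing singular values one by one leaves the smallest one of $E^0$ unmatched, so
\[
R(V^0)-R(V^1)=\|C^\alpha P_{E^0}\|_p^p-\|C^\alpha P_{E^1}\|_p^p\ge\min\{\|C^\alpha y\|^p:y\in E^0,\ \|y\|=1\}.
\]
Write such a $y$ as $v+v'$, with $v$ heavy and $v'$ light. Then $\Omega'v'=-\theta\Omega v$. Since $H\ge U'$, the matrix $\Omega'$ is injective, so $\|v'\|\le\theta\|\Omega'^\dagger\Omega\|_\infty$. Also $\|C^\alpha y\|\ge\sigma_a^\alpha\|v\|$. Hence the minimum has lower limit at least $\sigma_a^\gamma$ as $\theta\to0$, and Fatou's lemma concludes the proof.
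\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lln}]
(i) Take $L=2\log(4en/\delta)$. Then $\mu(L)\le2ne^{1-L/2}=\delta/2$. By Lemma~\ref{lem:split}(b), $B_n=0$ with probability at least $1-\delta/2$, and $\E B_n\le2K_\gamma(L/n)^\gamma$. By Theorem~\ref{thm:bd}, with probability at least $1-\delta/2$,
\[
|A_n-\E A_n|\le(L/n)^\gamma\sqrt{(n/2)\log(4/\delta)} .
\]
Lemma~\ref{lem:interlace} gives $R_n\ge\sum_{j>n}\sigma_j^\gamma$, which is at least a constant times $n^{1-r\gamma}$. Dividing yields the stated bound. Almost sure convergence follows from the Borel--Cantelli lemma with $\delta=n^{-2}$.

\smallskip
(ii) Take $c=1$ and $t=1/2$. For each large $n$, choose $a$ by Lemma~\ref{lem:occ}(b) so that
\[
u=\frac{\min\{\sqrt n,N\}}{\log\log n}+O(1),
\]
and define $b$ as above. Put
\[
s^+=u\sigma_a^\gamma/2,\qquad s^-=2^p\sum_{j>b}\sigma_j^\gamma\lesssim n^{1-r\gamma}.
\]
The same lemma gives $n\sigma_a\gtrsim\log n$ if $r<2$, and $n\sigma_a\gtrsim1$ if $r\ge2$. Therefore
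\[
\frac{s^+}{s^-}\gtrsim\frac{n^{\gamma(r-1)-1/2}\log^\gamma n}{\log\log n}\quad(r<2),\qquad
\frac{s^+}{s^-}\gtrsim\frac{n^{(r-1)(\gamma-1/r)}}{\log\log n}\quad(r\ge2).
\]
In both cases the ratio tends to infinity.

We choose the amplitudes of $\rho=\rho_{1/2}$ in stages. Start with $b_0=1$ and $\eta_0=1$. Before stage $k$, the amplitudes with $j\le b_{k-1}$ are fixed, and the others are required to satisfy $\theta_j^2\le\eta_{k-1}\sigma_j$.

\smallskip\noindent[\textbf{Choice of $n_k$}]. Take $n\ge k$ so large that $a>b_{k-1}$, and require also that $\theta_j^2\le n^{-2}\sigma_j$ for all $j>b_{k-1}$. Classify each sample as a wildcard, as a specified atom $e_j$ with $j>b_{k-1}$, or as another atom. The laws of this classification of $X_n$ under $\rho_{1/2}$ and $\tilde\rho_{1/2}$ differ by at most $1/n$ in total variation. Under both laws, the event $G$ that all of $e_1,\dots,e_{b_{k-1}}$ occur in $X_n$ has probability tending to one. So \eqref{eq:blocks} holds under $\rho$, with $j$ called absent when $e_j$ does not occur in $X_n$.

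In particular, $U'$ and $U+U'$ are both $\kappa n/2+o_\PP(\sqrt n)$. The number $H$ of wildcards in $X_n$ is binomial with parameters $n$ and $\kappa/2$. By the central limit theorem we can fix $n=n_k$ so that each of the events
\[
\cE^+=G\cap\{U\ge3u/4,\ H\le U'\},\qquad\cE^-=G\cap\{H\ge U+U'\}
\]
has probability at least $1/2-1/k$, for all admissible choices of the remaining amplitudes. Let $b_k$ and $s_k^\pm$ be the values of $b$ and $s^\pm$ at this $n$.

\smallskip\noindent[\textbf{Large error on $\cE^+$}]. Put $\theta_j=\theta^2$ for $b_{k-1}<j\le a$, and $\theta_j=\theta$ for $a<j\le b$. On $\cE^+$ the matrix $\Omega'$ is onto. For any $v$ supported on the absent heavy indices, the vector with heavy part $v$ and light part $-\theta\Omega'^\dagger\Omega v$ is orthogonal to the whole sample. These vectors form a space of dimension $U$, so
\[
R_n\ge U\sigma_a^\gamma\big(1+\theta^2\|\Omega'^\dagger\Omega\|_\infty^2\big)^{-p/2}.
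\]
Given the atoms in the sample and the positions of the wildcards, the matrices have independent uniform entries, and they have finitely many possible sizes. We can therefore fix an admissible $\theta>0$ such that $\PP(R_n\ge s^+\mid\cE^+)\ge1-1/k$, whatever the amplitudes beyond $b$.

\smallskip\noindent[\textbf{Small error on $\cE^-$}]. On $\cE^-$ the matrix $\Theta=[\theta^2\Omega,\ \theta\Omega']$ is injective. Let $P$ project onto $\spn\{e_1,\dots,e_b\}$, and suppose that $\theta_j^2\le\eta_k\sigma_j$ for $j>b$. If $y$ is a unit vector orthogonal to the sample, then $Py$ is supported on absent indices. For each wildcard,
\[
|\scal{\zeta_i}{Py}|=|\scal{\zeta_i}{y-Py}|\le\sqrt{\eta_k}.
\]
Hence $\|P\Pi_n\|_\infty\le\|\Theta^\dagger\|_\infty\sqrt{n\eta_k}$, and
\[
R_n^{1/p}=\|C^\alpha\Pi_n\|_p\le\Big(\sum_{j>b}\sigma_j^\gamma\Big)^{1/p}+\|C^\alpha\|_p\|\Theta^\dagger\|_\infty\sqrt{n\eta_k}.
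\]
Fix $0<\eta_k\le\min\{\eta_{k-1},n^{-2}\}$ so small that $\PP(R_n\le s^-\mid\cE^-)\ge1-1/k$. This completes stage $k$.

\smallskip
Under the final $\rho$, both probabilities in the statement are at least $1/2-2/k$. The two events are disjoint for large $k$, so both probabilities tend to $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
When $C$ is known, $R_n$ is itself an estimator of $\E R_n$. Hence $\mathcal M_n(C)\le\sup_{\cP(C)}\sd(R_n)$. For $r<2$, \eqref{eq:sdupper} and \eqref{eq:level} with $h=\sqrt n$ bound this supremum by $(1/2+o(1))\Psi_n(\sqrt n)$. For $r\ge2$, use $\sd(R_n)\le\|R_n\|_{L^2}\lesssim Nn^{-\gamma}$. It remains to bound $\mathcal M_n(C)$ from below.

Fix $c$, and use the distributions of Lemma~\ref{lem:slope} with $|t-1/2|\le\tau$, where $\tau\to0$ is chosen below. We may assume that estimators take values in $[0,\|C^\alpha\|_p^p]$. For fixed $n$, the risks under $\rho_t$ and $\tilde\rho_t$ then differ by a quantity that vanishes as $\theta\to0$, uniformly in $t$ and in the estimator. Under $\tilde\rho_t$, an estimator is a randomized function of the $n$ marks. Also $\PP(G^c)\le c(1-\sigma_c/4)^{n-1}$ is exponentially small. Theorem~\ref{thm:vt}, Lemma~\ref{lem:slope} and Fatou's lemma give, for some $\epsilon>0$,
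\begin{equation}\label{eq:vt}
\mathcal M_n(C)\ge\frac{n\sigma_a^\gamma\,\inf_{|t-1/2|\le\tau}\PP(\cE)-O(e^{-\epsilon n})}{\sqrt{(4+o(1))n+\pi^2/\tau^2}} .
\end{equation}

\smallskip\noindent[\textbf{Case $r<2$}]. Choose $a$ by Lemma~\ref{lem:occ}(b) with $u=\sqrt n\log n+O(1)$, and let $\tau=\sqrt{(\log n)/n}$. Then $H=\kappa n/2+o_\PP(u)$ uniformly in $t$, so \eqref{eq:blocks} gives $\inf_t\PP(\cE)\to\kappa$. Since $\log(N/u)\sim\log(N/\sqrt n)$, \eqref{eq:vt} yields
\[
\mathcal M_n(C)\ge\big(\kappa\beta^\gamma/2-o(1)\big)\Psi_n(\sqrt n),
\]
with $\beta>0$ as in Lemma~\ref{lem:occ}. If the decay is exact, then $\beta=1$. Letting $c\to\infty$ makes $\kappa\to1$ and gives the sharp constant.

\smallskip\noindent[\textbf{Case $r\ge2$}]. Take $c=1$, $a=\lfloor N\rfloor\le\sqrt n$ and $\tau=n^{-1/2}$. By Lemma~\ref{lem:occ}(c), $u\asymp N$ and $\sigma_a\asymp1/n$. Let $n'=\#\{i<n:J_i\le c\}$. By \eqref{eq:blocks} and Chebyshev's inequality, for large $n$ the following hold together with probability at least $\kappa/2$:
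\[
J_n\le c,\qquad|n'-\kappa n|\le2\sqrt n,\qquad|U'-\kappa n/2|\le\sqrt n,\qquad u/2\le U\le\sqrt n .
\]
Given such labels, $H$ is binomial with parameters $n'$ and $t$, and every integer in $[U',U'+U)$ is within $O(\sqrt n)$ of its mean. By the de Moivre--Laplace theorem, each of these integers has probability $\gtrsim n^{-1/2}$. Hence $\PP(\cE)\gtrsim N/\sqrt n$, and \eqref{eq:vt} gives $\mathcal M_n(C)\gtrsim Nn^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Take $L=\frac12\log n+\log\log n$. Since $\mathcal N_n\le n$, we have $\mu(L)=O(\sqrt n)$ uniformly in $\rho$. Then \eqref{eq:sdupper} and Lemma~\ref{lem:split}(b) give $\sd(R_n)\le(L+O(1))/(2\sqrt n)$. For the lower bound, apply Theorem~\ref{thm:sd} with $\sigma_j$ proportional to $j^{-r}$, and let $r\downarrow1$.
\end{proof}

\section{Applications to error estimation}\label{sec:apps}

In this section $R_n$ is the reconstruction error, so $\gamma=1$. Let $\cP_\sigma$ be the set of distributions on the unit ball whose covariance has the eigenvalues $(\sigma_j)_{j\ge1}$, with arbitrary eigenvectors. For $h\ge0$, define
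\[
\mathcal F_n(h):=\inf_{\hat R}\ \sup_{\rho\in\cP_\sigma}\|\hat R(X_n)-R_{n+h}\|_{L^2}.
\]
The two theorems below are proved in Appendix~\ref{app:aux}.

\subsection{The error of the learned subspace}

A user of kernel PCA is mostly interested in the error of the subspace actually computed. A natural estimate of it is the leave-one-out average
\[
\hat R_n:=\frac1n\sum_{i=1}^n\operatorname{dist}\big(x_i,\spn\{x_j:j\le n,\ j\ne i\}\big)^2 .
\]
If the Gram matrix $K_n$ is invertible, then $\hat R_n=\frac1n\sum_i1/(K_n^{-1})_{ii}$. For a coupon distribution this is the Good--Turing estimator, whose mean squared error is $O(1/n)$ \citep{Robbins}. In randomized linear algebra it appears in \citet{ET}, who note that it is unbiased for $\E R_{n-1}$.

\begin{theorem}[Realized error]\label{thm:loo}
For every probability measure on the unit ball and every $n\ge2$,
\[
\E(\hat R_n-R_n)^2\le\frac{14}n\,\E R_{\lfloor n/2\rfloor-1}\le\frac{14}n .
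\]
Under decay of order $r$ we have $\mathcal F_n(0)\asymp\sqrt N/n$, and $\hat R_n$ attains this rate.
\end{theorem}

Comparing with Theorem~\ref{thm:sd}, for every $r>1$ the random quantity $R_n$ can be estimated polynomially more accurately than its mean.

General stability bounds for leave-one-out estimates \citep{CDH,FKRTT} control the mean squared error by $O(1/n)$ plus the expected effect of deleting one point. Here that effect is $\E(R_{n-1}-R_n)$. For $r<2$ it can be of order $(\log n)/n$, as the proofs of Lemma~\ref{lem:slope} and Theorem~\ref{thm:sd} show. So such bounds give neither statement of Theorem~\ref{thm:loo}.

\subsection{The value of more data}

One may also ask what the error will be after $h$ more samples. In the species problem, the outcome of further sampling can be predicted for $h$ as large as $n$ \citep{GT}, and even of order $n\log n$ \citep{OSW}. For subspaces the horizon is much shorter.

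\begin{theorem}[Future error]\label{thm:forecast}
Under decay of order $r$, uniformly in $1\le h\le n$,
\[
\mathcal F_n(h)\asymp\frac{\sqrt N}n+\Psi_n(h).
\]
If the decay is exact and $\sqrt N\le h=o(N)$, then $\mathcal F_n(h)\sim\dfrac h{2n}\log\dfrac Nh$.
\end{theorem}

By Lemma~\ref{lem:split}(c), whose proof applies to any $h$ added vectors, $R_{n+h}$ lies roughly between $R_n-\Psi_n(h)$ and $R_n$. The theorem says that the midpoint of this interval is an asymptotically minimax forecast. In the worst case it does not help to know that the new vectors come from the same distribution as the old ones. Once $h\ge n^{1/r}$, which is a vanishing fraction of $n$, no forecast has a better rate than the constant $0$.

\section{An example}\label{sec:example}

The experiment of \citet[Section 5]{RCR} embeds the uniform distribution on $[0,1]$ with the kernel $e^{-|z-z'|}$. The covariance $C$ has decay of order $r=2$, which is on the wrong side of the threshold $3/2$. We compare the reconstruction errors of three members of $\cP(C)$.

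The first is the embedded uniform distribution. The kernel is the covariance of a Gaussian Markov process. A point at distances $s$ and $s'$ from its two neighbouring samples is therefore at squared distance
\[
\frac{(1-e^{-2s})(1-e^{-2s'})}{1-e^{-2(s+s')}}
\]
from the span. An interior gap of length $g$ contributes $g^2/3+O(g^3)$ to $R_n$, and each of the two end gaps contributes $O(g^2)$. Writing the gaps as normalized exponential variables shows that $n$ times the sum of their squares tends to $2$ in probability. Hence $nR_n\to2/3$ in probability.

The second is the coupon distribution. By \eqref{eq:coupon}, its error concentrates at a value of order $n^{-1/2}$.

The third is the distribution of Theorem~\ref{thm:lln}(ii). Along a subsequence, its error is $O(1/n)$ for about half of the samples, and at least of order $n^{-1/2}/\log\log n$ for the other half. The concentration observed in the experiment is thus a property of that particular distribution, and does not follow from its covariance.

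\section{Discussion}\label{sec:discussion}

The table collects the worst-case orders for the reconstruction error.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $1<r<3/2$ & $3/2\le r<2$ & $r\ge2$\\ \hline
mean of $R_n$ & $n^{1/r-1}$ & $n^{1/r-1}$ & $n^{1/r-1}$\\
fluctuations, and error in estimating $\E R_n$ & $n^{-1/2}\log n$ & $n^{-1/2}\log n$ & $n^{1/r-1}$\\
error in estimating $R_n$ & $n^{1/(2r)-1}$ & $n^{1/(2r)-1}$ & $n^{1/(2r)-1}$\\
$R_n/\E R_n\to1$ for all $\rho\in\cP(C)$ & yes & no & no
\end{tabular}
\end{center}

Faster decay improves the learning rate but makes the error less reproducible. The reason is that the smallest possible error, of order $n^{1-r}$, eventually falls below the effect of $\sqrt n$ well-placed vectors.

\medskip\noindent\textbf{The role of truncation.}
Our lower bounds concern the exact span, which is sensitive to arbitrarily small components of the data. They would not all be visible in finite precision. \citet{RCR} recommend truncation for numerical reasons, and it is natural to ask whether truncating at their plateau threshold also restores a law of large numbers. Our upper bounds use the nesting $\hat S_n\subseteq\hat S_{n+1}$, which fails for truncated estimates, and we leave this question open.

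\appendix

\section{Concentration and information inequalities}

\begin{theorem}[Bounded differences; \citealp{BLM}, Corollary 3.2 and Theorem 6.2]\label{thm:bd}
Let $Z$ be a function of $n$ independent variables that changes by at most $\Delta$ when any one of them is changed. Then $\Var Z\le n\Delta^2/4$, and $\PP(|Z-\E Z|>s)\le2\exp(-2s^2/(n\Delta^2))$ for all $s>0$.
\end{theorem}

\begin{theorem}[Van Trees inequality; \citealp{GL}]\label{thm:vt}
Let $\hat D$ be a possibly randomized function of $n$ independent Bernoulli variables with mean $t$. Let $0<\tau\le1/4$, let $D$ be continuously differentiable on $[1/2-\tau,1/2+\tau]$, and let $\varphi(t)=\tau^{-1}\cos^2(\pi(t-1/2)/(2\tau))$ on this interval. Then
\[
\int\E_t(\hat D-D(t))^2\,\varphi(t)\,dt\ \ge\ \frac{\big(\int D'(t)\varphi(t)\,dt\big)^2}{\int\frac n{t(1-t)}\,\varphi(t)\,dt+\pi^2/\tau^2}.
\]
\end{theorem}

\section{Properties of residual operators}

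\begin{lemma}[Interlacing]\label{lem:interlace}
Let $V\subseteq V'$ be finite-dimensional, with $\dim V'\le\dim V+h$. Then $\lambda_{j+h}(V)\le\lambda_j(V')\le\lambda_j(V)$ for all $j$. In particular, $\sigma_{j+n}\le\lambda_j(\hat S_n)\le\sigma_j$. If $f\ge0$ is nondecreasing and $\sum_{j\ge1}f(\sigma_j)<\infty$, then
\[
0\le\sum_jf(\lambda_j(V))-\sum_jf(\lambda_j(V'))\le\sum_{j\le h}f(\lambda_j(V)).
\]
\end{lemma}

\begin{proof}
The number $\lambda_j(V)^\alpha$ is the maximum, over $j$-dimensional subspaces of $V^\perp$, of the minimum of $\|C^\alpha v\|$ over their unit vectors. Now $V'^\perp\subseteq V^\perp$, and every $(j+h)$-dimensional subspace of $V^\perp$ meets $V'^\perp$ in dimension at least $j$. This proves the first claim. The second is the case $V=\{0\}$, and the third follows by summation.
\end{proof}

The one-step relation \eqref{eq:step} is the counterpart, for independent samples, of the formula for the expected residual of randomly pivoted Cholesky \citep{CETW}. Elementary symmetric functions of the original spectrum are a standard tool for volume sampling and for that algorithm \citep{DRVW,Epp}. Lemma~\ref{lem:super} applies them to an exponential transform of the residual.

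\section{Auxiliary proofs}\label{app:aux}

\begin{lemma}[Absent labels]\label{lem:occ}
Let $C$ have decay of order $r$, and let $\beta=\liminf_jj^r\sigma_j\,/\limsup_jj^r\sigma_j$. For a finite set $\mathcal I$ of positive integers, let $U_m(\mathcal I)$ be the number of its elements that are absent from $m$ independent labels.
\begin{enumerate}
\item[(a)] $\Var U_m(\mathcal I)\le\E U_m(\mathcal I)$, and $\Var U_m(\mathcal I)\lesssim m^{1/r}$ uniformly in $\mathcal I$.
\item[(b)] If $u_n\to\infty$ and $u_n=o(N)$, there is $a=o(N)$ with $\E U_n([1,a])=u_n+O(1)$ and $n\sigma_a\ge(\beta-o(1))\log(N/u_n)$.
\item[(c)] If $a=\lfloor\epsilon N\rfloor$ with $\epsilon>0$ fixed, then $\sigma_a\asymp1/n$, and $\E U_m([1,a])\asymp N$ for $m\le2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $1-\sigma_i-\sigma_j\le(1-\sigma_i)(1-\sigma_j)$, the absence indicators are negatively correlated. The variance of the $j$-th indicator is at most its mean, and also at most $\min\{1,m\sigma_j\}$.

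(b) Let $a$ be the least integer with $\sum_{j=1}^a(1-\sigma_j)^n\ge u_n$. Put $\ell=\log(N/u_n)$, so that $\ell\to\infty$ and $\ell\le\log n$. Let $\bar Q=\limsup_jj^r\sigma_j$, fix $0<\epsilon<1/2$, and set
\[
j_0=\left\lceil\Big(\frac{\bar Qn}{(1-2\epsilon)\ell}\Big)^{1/r}\right\rceil .
\]
For large $n$ and all $j\ge j_0$, we have $(1-\sigma_j)^n\ge e^{-(1-\epsilon)\ell}$. The sum of these terms over $j_0\le j\le(1+\epsilon)j_0$ is at least a constant times $u_n\ell^{-1/r}e^{\epsilon\ell}$, which exceeds $u_n$ for large $n$. So $a\le(1+\epsilon)j_0=o(N)$, and
\[
n\sigma_a\ge(\beta-o(1))(1-2\epsilon)(1+\epsilon)^{-r}\ell .
\]
Now let $\epsilon\to0$.

(c) For $a/2\le j\le a$ we have $\sigma_j\asymp1/n$, so $(1-\sigma_j)^m$ is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
\noindent[\textbf{Upper bound}]. Put $m=\lfloor n/2\rfloor-1$ and $\nu=\E R_m/n$. In the notation of Lemma~\ref{lem:super}, $R_i-R_{i+1}=\scal w{\Sigma_iw}$, so \eqref{eq:step} gives $\E\Tr\Sigma_i^2\le\E(R_i-R_{i+1})$. By interlacing, $\Tr\Sigma_i^2$ is nonincreasing in $i$. There are at least $n/2$ indices $i$ with $m\le i\le n-2$, and summing over them gives
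\begin{equation}\label{eq:hs}
\E\Tr\Sigma_{n-1}^2\le\E\Tr\Sigma_{n-2}^2\le2\nu .
\end{equation}
Let $V_i$ be the span of $X_n$ without $x_i$, and let $Z_i=\operatorname{dist}(x_i,V_i)^2-R(V_i)$. Then
\[
\hat R_n-R_n=\frac1n\sum_iZ_i+\frac1n\sum_i\big(R(V_i)-R_n\big).
\]
Since $0\le R(V_i)-R_n\le\lambda_1(V_i)$, the second average has $L^2$ norm at most $\sqrt{2\nu}$, by \eqref{eq:hs}. Each $Z_i$ has mean zero given the other samples, and $\E Z_i^2\le\E R_{n-1}\le n\nu$.

For the cross terms we leave out two points, as in the variance analyses of \citet{Maurer} and \citet{ETW}. Condition on $x_3,\dots,x_n$. Let $y_1,y_2$ be the projections of $x_1,x_2$ onto the orthogonal complement of these vectors, and let $\Sigma$ be their common covariance. With the convention $0/0=0$,
\[
Z_1=(\|y_1\|^2-\Tr\Sigma)-(g_1-\bar g_1),\qquad g_1=\frac{\scal{y_1}{y_2}^2}{\|y_2\|^2},\qquad\bar g_1=\frac{\scal{y_2}{\Sigma y_2}}{\|y_2\|^2},
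\]
and symmetrically for $Z_2$. Given $y_1$, the variable $Z_2$ has mean zero. Given $y_2$, the variable $g_1-\bar g_1$ has mean zero. Hence, conditionally on $x_3,\dots,x_n$,
\[
\E Z_1Z_2=\E(g_1-\bar g_1)(g_2-\bar g_2)\le\E g_1g_2+\E\bar g_1\bar g_2\le\E\scal{y_1}{y_2}^2+\|\Sigma\|_\infty^2\le2\Tr\Sigma^2 .
\]
By \eqref{eq:hs}, the unconditional mean is at most $4\nu$. So the first average has $L^2$ norm at most $\sqrt{5\nu}$, and $(\sqrt5+\sqrt2)^2<14$. Under decay of order $r$, Lemma~\ref{lem:split} gives $\nu\lesssim N/n^2$.

\smallskip\noindent[\textbf{Lower bound}]. This part uses only coupon distributions; see \citet{ABCF} for related bounds. Fix an integer $k\ge3$ with $Qk^{-r}\le q/2$. The pairs $\{j,kj\}$ with $N\le j\le2N$ are disjoint, and $\sigma_j\asymp\sigma_{kj}\asymp\sigma_j-\sigma_{kj}\asymp1/n$. In $\rho_C$, exchange the two masses of each pair with probability $1/2$, independently. The resulting distribution belongs to $\cP_\sigma$.

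The likelihood factorizes, so the exchanges remain independent given $X_n$. Suppose that exactly one sample falls in a given pair. Then the pair contributes either $\sigma_j$ or $\sigma_{kj}$ to $R_n$, with posterior odds $\sigma_{kj}:\sigma_j$, and so with posterior variance $\asymp n^{-2}$. The expected number of such pairs is $\asymp N$. The Bayes risk for squared loss is therefore $\gtrsim N/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
\noindent[\textbf{Upper bound}]. For $h\le N$, use the forecast $\hat R_n-hL/(2n)$, with $L$ as in \eqref{eq:level}. By Lemma~\ref{lem:split}(c), its error is at most
\[
\|\hat R_n-R_n\|_{L^2}+\frac{hL}{2n}+\|B_n\|_{L^2}.
\]
Theorem~\ref{thm:loo} and \eqref{eq:level} give both upper bounds. For $h>N$, use the forecast $0$ and $\|R_{n+h}\|_{L^2}\le\|R_n\|_{L^2}\lesssim N/n$.

\smallskip\noindent[\textbf{Lower bound: choice of blocks}]. An estimator that sees $X_{n+h}$ can only do better, so $\mathcal F_n(h)\ge\mathcal F_{n+h}(0)\gtrsim\sqrt N/n$. This settles the range $h\le\sqrt N/\log n$. Now let $h=h_n>\sqrt N/\log n$. By passing to subsequences, we may assume that either $h=o(N)$, or $h\ge\epsilon N$ for some fixed $\epsilon\in(0,1/4)$. In the first case, let $\epsilon\in(0,1/4)$ be arbitrary. Write $U_m=U_m([1,a])$.

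If $h=o(N)$, choose $a$ by Lemma~\ref{lem:occ}(b) with $u_n=(1-2\epsilon)h$, and put $u'=(1-3\epsilon)h$. Since
\[
\E(U_n-U_{n+h})\le h\sum_{j\ge1}\sigma_j(1-\sigma_j)^n=o(h),
\]
both $U_n$ and $U_{n+h}$ equal $(1-2\epsilon)h+o_\PP(h)$. If $h\ge\epsilon N$, take $a=\lfloor\epsilon N/2\rfloor\le h/2$ and $u'=\frac12\E U_{n+h}\asymp N$.

Let $\phi_b=\sum_{j>b}\sigma_j$. The function $b\mapsto b-n(1-\phi_b)$ is negative at $\lceil n/2\rceil$ for large $n$, has increments at most one, and tends to infinity. So we can choose $b\ge n/2$ with
\[
b=n(1-\phi_b)+(1-\epsilon)h+O(1).
\]
Let $F_m=\#\{i\le m:J_i\le b\}$. For $m\le2n$ its variance is at most $2n\phi_b\lesssim n^{2-r}$. This is $o(h^2)$, because $2-r<1/r$. Hence $F_n=b-(1-\epsilon)h+o_\PP(h)$ and $F_{n+h}=b+\epsilon h+o_\PP(h)$. It follows that the event
\[
\cE=\{F_n\le b-U_n,\quad F_{n+h}\ge b,\quad U_{n+h}\ge u'\}
\]
has probability tending to one.

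\smallskip\noindent[\textbf{Two models}]. Let $\cV=\spn\{e_1,\dots,e_b\}$, let $W$ be an operator on $\cV$, and let $\theta>0$ and $0\le\eta\le\theta$. Draw independently a label $J$, a standard Gaussian vector $g$ in $\spn\{e_{a+1},\dots,e_b\}$, and a standard Gaussian vector $z$ in $\cV$. If $J>b$, put $x=e_J$. Otherwise let
\[
y=(I+\theta W)(e_J+\theta g)+\eta z ,
\]
and put $x=y/\|y\|$ if $J\ge1$, and $x=y/\max\{1,\|y\|\}$ if $J=0$. The operator $W$ is drawn once, before the sample, with independent standard Gaussian entries. Model~0 has $\eta=0$. Model~1 has $\eta=\eta(\theta)>0$, chosen below.

Given $W$, the law $\tilde\rho$ of $x$ has covariance $C+\Delta$. Here $\Delta$ is supported on $\cV$, $\Tr\Delta\ge0$, and $\Delta\to0$ as $\theta\to0$. If $\Delta\ne0$, put
\[
\chi=\min\{1,\|\Delta\|_\infty/\sigma_b\},\qquad C'=C-\frac{1-\chi}{\chi}\,\Delta .
\]
Then $C'\succeq0$ and $\Tr C'\le1$, and the mixture $(1-\chi)\tilde\rho+\chi\rho_{C'}$ belongs to $\cP(C)$. We may assume that the forecast $\hat R$ takes values in $[0,1]$. Passing from $\tilde\rho$ to the mixture then changes $\E(\hat R-\Tr(C\Pi_{n+h}))^2$ by at most $2n\chi$. For fixed $n$, the mean of $2n\chi$ over $W$ vanishes as $\theta\to0$. It is therefore enough to bound from below the average risk in the two models as $\theta\to0$, with $R_{n+h}=\Tr(C\Pi_{n+h})$.

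\smallskip\noindent[\textbf{The models agree at time $n$}]. Consider the $b\times F_n$ matrix whose columns are $e_{J_i}+\theta g_i$, for $i\le n$ with $J_i\le b$. Given the labels, its first $a$ rows have rank $a-U_n$, and the other $b-a$ rows have a joint density. If $F_n\le b-U_n$, the columns are therefore linearly independent almost surely. Given the labels and the $g_i$, their images under $I+\theta W$ then form a nondegenerate Gaussian vector in $\cV^{F_n}$. Adding the terms $\eta z_i$ changes this law by an amount that vanishes in total variation as $\eta\to0$. By dominated convergence, we can choose $\eta(\theta)\in(0,\theta]$ so that the laws of $X_n$ in the two models are within $\PP(\cE^c)+\theta$ in total variation.

\smallskip\noindent[\textbf{The models differ at time $n+h$}]. Let $Y_m$ be the sum of $\sigma_j$ over the indices $j>b$ absent from the first $m$ labels. Then $Y_n$ is a function of $X_n$, and
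\[
0\le Y_n-Y_{n+h}\le h\sigma_b=o(u'\sigma_a).
\]
Indeed, $\sigma_b\lesssim n^{-r}$ and $u'\sigma_a\gtrsim\min\{h,N\}/n$, while $h\le n$ and $2-r<1/r$.

In Model~1, on $\cE$, the samples span all of $\cV$ almost surely, so $R_{n+h}=Y_{n+h}$. In Model~0, the samples in $\cV$ lie in $(I+\theta W)\cV'$, where $\cV'$ is spanned by $e_{a+1},\dots,e_b$ and by the $e_j$, $j\le a$, whose labels have occurred. On $\cE$ this gives $\liminf_{\theta\to0}R_{n+h}\ge Y_{n+h}+u'\sigma_a$.

Put $\Gamma=(1-\epsilon)u'\sigma_a$, and let first $\theta\to0$ and then $n\to\infty$. With probability $1-o(1)$, the difference $R_{n+h}-Y_n$ is at most $0$ in Model~1, and at least $\Gamma$ in Model~0. Let $Z$ be $\hat R-Y_n$ clipped to $[0,\Gamma]$. Since $Z$ is a function of $X_n$, the sum of the two mean squared errors is at least
\[
\E_1Z^2+\E_0(\Gamma-Z)^2-o(\Gamma^2)\ \ge\ \E_0\big[Z^2+(\Gamma-Z)^2\big]-o(\Gamma^2)\ \ge\ \big(\tfrac12-o(1)\big)\Gamma^2 .
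\]
Thus $\mathcal F_n(h)\ge(1/2-o(1))\Gamma$, and $\Gamma\gtrsim\Psi_n(h)$ by Lemma~\ref{lem:occ}. If $h=o(N)$ and the decay is exact, then $\Gamma\ge((1-\epsilon)(1-3\epsilon)-o(1))\Psi_n(h)$. Letting $\epsilon\to0$ gives the sharp constant.
\end{proof}

\end{document}
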